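\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hG}{\hat{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sketched Adaptive Federated Learning:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

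\begin{abstract}
Chen, Li and Banerjee state a high-probability convergence bound for sketched
adaptive federated learning (SAFL) in which the number of parameters appears only
inside logarithms. The difficulty in proving such a bound is that the
preconditioner depends on the sketching noise that it multiplies.

We give a short proof from one telescoping identity and one lemma on random signs.
The printed statement is false without corrections, as two examples show. We prove
the corrected statement for all step sizes, horizons and sketch sizes, for a class
containing the Gaussian, Hadamard and Count-Sketch operators, and with a better
dependence on momentum. Like the original proof, ours treats the Hessian
eigenvectors as fixed. A separate argument lets them rotate, at the cost of adding
a polylogarithmic term to the intrinsic dimension.
\end{abstract}

\section{Introduction}

Training a model with $d$ parameters for $T$ rounds of federated learning (FL) costs
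each client $O(dT)$ communication. Linear sketching lowers the cost of a round from
$d$ numbers to $b$. However, the reconstructed update $R^\top Rg$ has squared norm
about $(d/b)\|g\|^2$, so an analysis based on smoothness alone pays for the saving
with a larger $T$ \citep{song}. The main theorem of \citet[Theorem~3.2]{chen} asserts
that sketched AMSGrad avoids this cost when the loss Hessian has small intrinsic
dimension.

Their proof introduces an auxiliary sequence, expands the loss along it, bounds
differences of consecutive preconditioners, controls the momentum by induction, and
bounds the preconditioner from below. Its central step (Appendix~B.2 there) applies
a concentration inequality for a \emph{fixed} vector to a vector built from the
preconditioner, which depends on the sketch. The listed properties of the sketch
cannot justify this step: Appendix~\ref{app:examples} gives a sketch that has all of
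them and violates the theorem.

In this work we use one more property, shared by the three sketches that
\citet{chen} propose. Their columns carry independent random signs, and the
preconditioner sees only squares. Our contributions are as follows.

(1) We prove the corrected theorem (Theorem~\ref{thm:main}) without any of the five
steps above. We let the momentum run out after round $T$, so that every update has
total weight one, and telescope the loss along the actual iterates. A single lemma
then controls both error terms. The whole proof is Section~\ref{sec:proof} and
Appendix~\ref{app:lemma}, and its only outside tool is Azuma's inequality.

(2) We identify the corrections (Remark~\ref{rem:compare}). Apart from absolute
constants, they are sign symmetry of the sketch, a gradient bound that includes the
mini-batch noise, and two factors dropped in the original computation.

(3) \citet[Appendix~B.5]{chen} take the Hessian eigenvectors to be constant during
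training, although their theorem does not say so. Theorem~\ref{thm:rotate} removes
this condition by a longer argument. In that generality we fall short of the printed
form in one term: the intrinsic dimension $\cI$ becomes $\cI+\log^6(dT/\delta)$, once
$T$ exceeds a logarithmic threshold.

\section{Related Works}

\textbf{Sketching in distributed learning.} \citet{song} give the inner-product
estimates used here, together with dimension-dependent rates. \citet{yue} and
\citet{shrivastava} use the Hessian spectrum to remove the dimension for
non-adaptive methods. The algorithm studied below, the idea of testing its steps
against Hessian eigenvectors, and the splitting of the first-order term are due to
\citet{chen}. A later version appeared as \citet{chen25}; our comments on statements
and proofs concern only the former.

\textbf{Curvature conditions.} The matrix bound \eqref{eq:envelope} is used by
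\citet{zhang}, and a one-sided form by \citet{yue}. \citet{akiyama} shows that a
pointwise bound on the trace norm suffices for the Gaussian two-point zeroth-order
method, in expectation and without momentum or preconditioning. That work controls
the Taylor remainder through integration by parts and the Poincar\'e inequality.
Our Lemma~\ref{lem:taylor} is an analogue for random signs and high moments.

\textbf{Momentum and contraction.} Unrolling the momentum and comparing each update
with the gradient of its own round follows \citet{defossez}.
Lemma~\ref{lem:contraction} is a variant of the contraction principle of
\citet[Theorem~4.12]{lt} and its vector forms \citep{maurer,lei}. We prove the version
we need by their method of replacing one sign at a time.

\section{Sketched Adaptive FL under Sub-Gaussian Noise}

\subsection{The SAFL Recursion}

The objective is $\cL=\frac1C\sum_{c=1}^C\cL^c$, where the client losses are
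nonnegative $C^2$ functions on $\R^d$. In round $t$, client $c$ starts at
$x^c_{t,0}=x_t$, takes $K$ stochastic gradient steps
$x^c_{t,k+1}=x^c_{t,k}-\eta g^c_{t,k}$, and sends $R_t(x^c_{t,0}-x^c_{t,K})$. The
matrix $R_t\in\R^{b\times d}$ is common to all clients. The server averages the
messages, applies $R_t^\top$, and takes an AMSGrad step \citep{reddi} with parameters
$\kappa,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Put
\[
g_t=\frac1{CK}\sum_{c,k}g^c_{t,k},\qquad u_t=R_t^\top R_tg_t,\qquad
\tau=\frac{\eta K}{\epsilon},\qquad \alpha=\kappa\tau,\qquad B=\frac1{1-\beta_1}.
\]
After rescaling the moments, which start at zero, the algorithm reads
\begin{equation}\label{eq:alg}
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)u_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)u_t^2,\qquad
\hat v_t=\max(\hat v_{t-1},v_t),\\
x_{t+1}=x_t-\alpha A_tm_t,\qquad A_t=\operatorname{diag}\bigl(1+\tau\sqrt{\hat v_t}\bigr)^{-1}.
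\end{gathered}
\end{equation}
Squares, roots and maxima are coordinatewise.

\subsection{Random Sketching}

The $R_t$ are independent copies of a random matrix $R$, independent of the
mini-batches. A \emph{sign matrix} is a diagonal matrix of independent uniform signs.
Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

\begin{property}[Unbiasedness]\label{p:mean}
$\E R^\top R=I$.
\end{property}

\begin{property}[Inner Products]\label{p:inner}
For fixed $v,h\in\R^d$ and every $p\in(0,1)$,
\[
\P\Bigl(|\ip{h}{R^\top Rv-v}|>\frac{\log^{1.5}(d/p)}{\sqrt b}\|v\|\|h\|\Bigr)=O(p).
\]
\end{property}

\begin{property}[Sign Symmetry]\label{p:sign}
$RD$ has the law of $R$ for every fixed diagonal $D$ with entries $\pm1$.
\end{property}

The first two properties, with linearity, are the hypotheses of \citet{chen}. The
third holds by construction for Gaussian matrices, the subsampled randomized Hadamard
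transform, and Count-Sketch with independent signs. For Count-Sketch, the
inner-product bound quoted by \citet{chen} has no factor $1/\sqrt b$.
Theorem~\ref{thm:main} then holds with that factor deleted from $\rho$ below, since
$b$ enters its proof nowhere else.

\subsection{Convergence Analysis}

The following are Assumptions 1--4 of \citet{chen}.

\begin{assumption}[Bounded Gradients]\label{a:grad}
$\|\nabla\cL^c(x)\|\le G$ for all $c$ and $x$. Hence $\|\nabla\cL(x)\|\le G$.
\end{assumption}

\begin{assumption}[Sub-Gaussian Noise]\label{a:noise}
Given the past, $\xi^c_{t,k}=g^c_{t,k}-\nabla\cL^c(x^c_{t,k})$ has mean zero and
$\P(\|\xi^c_{t,k}\|\ge z)\le2e^{-z^2/\sigma^2}$ for all $z\ge0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
Each $\nabla\cL^c$ is $L$-Lipschitz.
\end{assumption}

\begin{definition}[Intrinsic Dimension]\label{def:dim}
The intrinsic dimension $\cI$ is the least number such that the eigenvalues of
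$\nabla^2\cL(x)$ satisfy $\sum_i|\lambda_i(x)|\le\cI\max_i|\lambda_i(x)|$ for all $x$.
\end{definition}

Suppose, as in the original proof, that the Hessians share an orthonormal eigenbasis
$q_1,\dots,q_d$. The mixed derivatives vanish in this basis, so $\lambda_i(x)$ depends
only on $\ip{q_i}{x}$. Thus $\sum_i\sup|\lambda_i|=\sup\sum_i|\lambda_i|\le\cI L$, and
$H=\sum_i(\sup|\lambda_i|)q_iq_i^\top$ satisfies
\begin{equation}\label{eq:envelope}
-H\preceq\nabla^2\cL(x)\preceq H\quad\text{for all }x,\qquad \operatorname{tr}H\le\cI L.
\end{equation}
We need only this consequence. For $\delta,\delta_g\in(0,1/3)$, set
\[
\ell=\log\frac{d^3T^2}{\delta},\qquad \rho=\frac{\ell^{1.5}}{\sqrt b},\qquad
\hG=G+\sigma\log^{1/2}\frac{2CKT}{\delta_g},\qquad U=(1+\rho)\hG .
\]
If $G$ also bounds the stochastic gradients, one may take $\hG=G$.

\begin{theorem}\label{thm:main}
Suppose that Properties \ref{p:mean}--\ref{p:sign} and Assumptions
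\ref{a:grad}--\ref{a:smooth} hold, and that the Hessian eigenvectors are fixed or,
more generally, that some $H$ satisfies \eqref{eq:envelope}. For every $T\ge1$ and
$\eta,\kappa,\epsilon,\nu>0$, with probability at least
$1-O(\delta)-O(e^{-\Omega(\nu^2)})-\delta_g$,
\begin{equation}\label{eq:main}
\begin{aligned}
\frac{\kappa\eta K}{\epsilon}\sum_{t=1}^T\|\nabla\cL(x_t)\|^2
\le{}&\cL(x_1)+\frac{\kappa\eta^2LK^2G\hG T}{\epsilon}
+\frac{\nu\kappa\eta K\sqrt T}{\epsilon}\,G(\rho\hG+\sigma)\\
&+\eta^2\kappa K^2T(1+\rho)^2\,\frac{6\kappa\cI L+3G}{1-\beta_1}\,\frac{\hG^2}{\epsilon^2}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the printed bound]\label{rem:compare}
Theorem~3.2 of \citet{chen} reads
\begin{equation}\label{eq:printed}
\begin{aligned}
\kappa\eta KJ_1\sum_{t=1}^T\|\nabla\cL(x_t)\|^2
\le{}&\cL(x_1)+\frac{\kappa\eta^2LK^2G^2T}{\epsilon}
+\frac{\nu\kappa\eta K\sqrt T}{\epsilon}\Bigl(\rho_1G^2+\sigma\log^{1/2}\frac{2T}{\delta_g}\Bigr)\\
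&+\eta^2\kappa T(1+\rho_2)^2\,\frac{8\kappa\cI LK^2+2G}{(1-\beta_1)^2}\,\frac{G^2}{\epsilon^2},
\end{aligned}
\end{equation}
with $J_1=(\sqrt{1+\rho_3}\,\eta KG+\epsilon)^{-1}$. Each $\rho_j$ has the form
$\log^{1.5}(\cdot)/\sqrt b$ with argument between $dT/\delta$ and $CKd^2T^2/\delta$,
so $\rho=O(\rho_j)$. Our bound has a larger left side, one fewer power of $1-\beta_1$,
and no logarithm beside $\sigma$. Apart from absolute constants, it makes three
corrections.
\begin{itemize}
\item The sketch is sign symmetric. Without some such hypothesis,
\eqref{eq:printed} fails even with exact gradients and a fixed eigenbasis
(Appendix~\ref{app:examples}).
\item Stochastic gradients are bounded by $\hG$. With $G$ in its place,
\eqref{eq:printed} fails even without compression (Appendix~\ref{app:examples}).
\item Two factors dropped in the original proof are restored. The term in $\sigma$
gains a factor $G$, which makes the bound homogeneous under rescaling of the loss.
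The term $2G$ gains a factor $K^2$ from two sums over local steps, as in Corollary~1
of \citet{chen}.
\end{itemize}
\end{remark}

Substituting the usual step size gives the $\tilde O(1/\sqrt T)$ rate, with no lower
bound on $T$.

\begin{corollary}
With $\eta=1/(K\sqrt T)$, under the conditions and with the probability of
Theorem~\ref{thm:main},
\[
\frac1T\sum_{t=1}^T\|\nabla\cL(x_t)\|^2\le\frac1{\sqrt T}
\Bigl(\frac{\epsilon\cL(x_1)}{\kappa}+LG\hG+\nu G(\rho\hG+\sigma)
+(1+\rho)^2\frac{6\kappa\cI L+3G}{1-\beta_1}\frac{\hG^2}{\epsilon}\Bigr).
\]
\end{corollary}

\subsection{Technical Result and Proof}\label{sec:proof}

Write $\nabla_t=\nabla\cL(x_t)$ and $p=\delta/(dT)^2$, so that $\log(d/p)=\ell$. Let
$(e_i)$ be the standard basis and $(q_i)$ an orthonormal eigenbasis of $H$. Let $\cG$
be the event that, for all $t\le T$ and all $c,k,i$,
\begin{gather*}
\|g^c_{t,k}\|\le\hG,\qquad \|R_te_i\|^2\le1+\rho,\qquad \|R_tg_t\|^2\le(1+\rho)\hG^2,\\
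|\ip{h}{u_t-g_t}|\le\rho\hG\|h\|\quad\text{for }h\in\{e_i,q_i,\nabla_t\}.
\end{gather*}
The vectors $g_t,e_i,q_i,\nabla_t$ are determined before $R_t$ is drawn. So
Assumption~\ref{a:noise}, Property~\ref{p:inner} and a union bound give
$\P(\cG)\ge1-\delta_g-O(\delta)$. On $\cG$ we have $\|u_t\|_\infty\le U$.

The next lemma handles all dependence between the preconditioner and the sketches. It
is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:key}
Let $s\le t\le T$ and $n=t-s+1$, and let $h$ be determined before $R_s$ is drawn. On
$\cG$, outside an event of probability $O(p\sqrt d)$,
\begin{equation}\label{eq:key}
|\ip{h}{(I-A_t)u_s}|\le3n\tau U^2\|h\|.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left side of \eqref{eq:main} is at most $\alpha TG^2$, and the last term equals
$TBU^2(6\alpha^2\cI L+3\alpha\tau G)$. We may therefore assume $3\tau U\le1/B$.

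Continue \eqref{eq:alg} with $u_t=0$ for $t>T$; then $A_t=A_T$ for these $t$. We work
on $\cG$. After discarding probability $T^2(d+1)\,O(p\sqrt d)=O(\delta)$, we have
\eqref{eq:key} for all $s\le T$, all $t\ge s$ and all $h\in\{\nabla_s,q_1,\dots,q_d\}$.

\medskip\noindent\textbf{Descent Identity.}
Below, $n$ always denotes $t-s+1$. We have $m_t=\sum_{s\le t}w_nu_s$, where the weights
$w_n=(1-\beta_1)\beta_1^{n-1}$ satisfy
\[
\sum_{n\ge1}w_n=1,\qquad \sum_{n\ge1}nw_n=B,\qquad \sum_{n\ge1}n^2w_n\le2B^2 .
\]
Let $\bar\nabla_t$ be the average of $\nabla\cL$ over the segment $[x_t,x_{t+1}]$. Then
$\cL(x_t)-\cL(x_{t+1})=\alpha\ip{\bar\nabla_t}{A_tm_t}$. The sum over all $t\ge1$
converges absolutely, and $\cL\ge0$, so
\begin{equation}\label{eq:identity}
\cL(x_1)\ge\alpha\sum_{s=1}^T\sum_{t\ge s}w_n\ip{\bar\nabla_t}{A_tu_s}
=\alpha\sum_{s=1}^T\ip{\nabla_s}{u_s}-\cE_1-\cE_2,
\end{equation}
where
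\[
\cE_1=\alpha\sum_{s=1}^T\sum_{t\ge s}w_n\ip{\nabla_s}{(I-A_t)u_s},\qquad
\cE_2=\alpha\sum_{s=1}^T\sum_{t\ge s}w_n\ip{\nabla_s-\bar\nabla_t}{A_tu_s}.
\]
By \eqref{eq:key} with $h=\nabla_s$, we have $\cE_1\le3TB\alpha\tau GU^2$.

\medskip\noindent\textbf{Second-Order Term.}
By \eqref{eq:key} with $h=q_i$, we have
$|\ip{q_i}{A_tu_s}|\le U+3n\tau U^2\le U(1+n/B)$. In the seminorm
$\|z\|_H=(z^\top Hz)^{1/2}$ this gives
\[
\|A_tu_s\|_H\le\sqrt{\cI L}\,U(1+n/B),\qquad\text{and hence}\qquad
\|x_{t+1}-x_t\|_H\le2\alpha\sqrt{\cI L}\,U .
\]
Every point of $[x_t,x_{t+1}]$ is thus within $2n\alpha\sqrt{\cI L}\,U$ of $x_s$ in this
seminorm. By \eqref{eq:envelope} and polarization,
$|z^\top\nabla^2\cL(x)z'|\le\|z\|_H\|z'\|_H$ for all $x,z,z'$. Therefore
\[
\cE_2\le2T\alpha^2\cI LU^2\sum_{n\ge1}w_n\,n(1+n/B)\le6TB\alpha^2\cI LU^2 .
\]

\medskip\noindent\textbf{First-Order Term.}
Since $\|x^c_{s,k}-x_s\|\le\eta K\hG$, smoothness gives
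\begin{equation}\label{eq:first}
\ip{\nabla_s}{u_s}\ge\|\nabla_s\|^2-\eta KLG\hG
+\frac1{CK}\sum_{c,k}\ip{\nabla_s}{\xi^c_{s,k}}+\ip{\nabla_s}{u_s-g_s}.
\end{equation}
We bound the two noise terms without conditioning on $\cG$. Given the start of round
$s$, the first is an average of centered $O(G\sigma)$-sub-Gaussian variables, and so
is such a variable itself. By the sub-Gaussian Azuma inequality, its sum over $s$ is
at least $-\nu\sqrt TG\sigma$, except with probability $e^{-\Omega(\nu^2)}$.

For the second, let
$X_s=\mathbf 1\{\|g_s\|\le\hG\}\ip{\nabla_s}{u_s-g_s}/(\rho G\hG)$. Given everything
before $R_s$, it is centered, and Property~\ref{p:inner} gives
\[
\P(|X_s|>z)=O(de^{-\ell z^{2/3}})=O(pe^{-z^{2/3}})\qquad(z\ge1).
\]
Clipping $X_s$ to $[-1,1]$ therefore moves its conditional mean by $O(p)=O(1/T)$, and
changes nothing on $\cG$. By Azuma's inequality, $\sum_sX_s\ge-\nu\sqrt T$ on $\cG$,
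except with probability $O(e^{-\Omega(\nu^2)})$.

Summing \eqref{eq:first} over $s$ and substituting into \eqref{eq:identity} gives
\eqref{eq:main}.
\end{proof}

\section{Rotating Eigenvectors Along the Trajectory}

Condition \eqref{eq:envelope} was used only to bound $\cE_2$. Without it, the Hessian
eigenvectors between two iterates depend on the sketches and cannot serve as test
vectors. Random signs still control the Taylor remainder directly. In
Appendix~\ref{app:rotate} we combine this fact with a net over the messages sent in a
short window, and obtain the following.

\begin{theorem}\label{thm:rotate}
Suppose that Properties \ref{p:mean}--\ref{p:sign} and Assumptions
\ref{a:grad}--\ref{a:smooth} hold, with $\cI$ as in Definition~\ref{def:dim} and no
condition on the eigenvectors. Then the conclusion of Theorem~\ref{thm:main} holds with
the term containing $\cI$, namely $6TB\alpha^2\cI LU^2$, replaced by
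\[
O\bigl((T+B\ell)\,\alpha^2L\hG^2\,(\rho^2\cI+B^2\ell^6)\bigr).
\]
\end{theorem}

For $T\ge B\ell$, this implies the corrected form of \eqref{eq:printed} with
$\cI+\ell^6$ in place of $\cI$, up to an absolute constant.

\section{Conclusion}

The corrected convergence bound for SAFL follows from the identity
\eqref{eq:identity} and the estimate \eqref{eq:key}. The estimate uses sign symmetry
of the sketch, and inner-product bounds alone cannot replace it. We do not know
whether the additive term $\ell^6$ is needed when the eigenvectors rotate.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:lemma}

\begin{lemma}[Contraction]\label{lem:contraction}
Let $Y$ be compact and nonempty. For $i\le d$, let $\psi_i:Y\to\R$ and
$a_i:Y\to\R^n$ be continuous, with
\[
|\psi_i(y)|\le\|a_i(y)\|_\infty,\qquad
|\psi_i(y)-\psi_i(y')|\le\|a_i(y)-a_i(y')\|_\infty .
\]
Let $\Phi(z)=(z-\theta)_+$ for some $\theta\in\R$. For independent uniform signs
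$\varepsilon_i$ and $\varepsilon_{ir}$,
\[
\E\Phi\Bigl(\max_y\sum_i\varepsilon_i\psi_i(y)\Bigr)
\le\E\Phi\Bigl(\max_y\sum_{i,r}\varepsilon_{ir}a_{ir}(y)\Bigr).
\]
\end{lemma}

\begin{proof}
Replace one index $i$ at a time. Condition on the other summands, call their sum
$F(y)$, and drop $i$ from the notation. Let $s_\pm=\max(F\pm\psi)$, attained at
$y_\pm$, and let $S=\max(F+\sum_r\varepsilon_ra_r)$. We must show that
\[
2\E\Phi(S)\ge\Phi(s_+)+\Phi(s_-)=\max\{0,\ s_+-\theta,\ s_--\theta,\ s_++s_--2\theta\}.
\]
For any $r,y,y'$, conditioning on $\varepsilon_r$ and applying Jensen's inequality gives
\[
2\E\Phi(S)\ge\Phi\bigl(F(y)+a_r(y)\bigr)+\Phi\bigl(F(y')-a_r(y')\bigr).
\]
If $y=y'=y_\pm$ and $r$ attains $\|a(y_\pm)\|_\infty$, the right side is at least
$s_\pm-\theta$. If $r$ attains $\|a(y_+)-a(y_-)\|_\infty$ and $(y,y')$ is the ordering
of $y_+,y_-$ with $a_r(y)\ge a_r(y')$, it is at least $s_++s_--2\theta$.
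\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Condition on everything before $R_s$ and normalize $\|h\|=1$. We may assume
$\|u_r\|_\infty\le U$ for $r<s$, since otherwise $\cG$ fails. By
Property~\ref{p:sign}, write $R_s=\tilde R_sD$, where $\tilde R_s$ is a copy of $R$ and
$D=\operatorname{diag}(\varepsilon_i)$ is an independent sign matrix. Put
$\tilde R_r=R_r$ for $s<r\le t$.

The messages $R_rg_r$ depend on $D$, so we maximize over their possible values. Let
\[
Y=\bigl\{(y_s,\dots,y_t):\ \|y_r\|\le\sqrt{1+\rho}\,\hG\ \text{ and }\
\|\tilde R_r^\top y_r\|_\infty\le U\ \text{ for all }r\bigr\}.
\]
For $y\in Y$ put $z_r=\tilde R_r^\top y_r$. Let $A_t(y)$ be the preconditioner produced
by the inputs $u_1,\dots,u_{s-1},z_s,\dots,z_t$, and let
$\psi_i(y)=h_i(1-A_t(y)_{ii})z_{s,i}$. Neither $Y$ nor $\psi_i$ involves $D$. On $\cG$
the true messages form a point $y\in Y$, with $u_s=Dz_s$ and $u_r=z_r$ for $r>s$. Since
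$A_t$ depends only on squares, $A_t=A_t(y)$. Hence, on $\cG$,
\[
\ip{h}{(I-A_t)u_s}\le Z:=\max_{y\in Y}\sum_i\varepsilon_i\psi_i(y).
\]

As a function of the $i$th coordinates of the inputs, $\sqrt{\hat v_{t,i}}$ is a maximum
of weighted Euclidean seminorms, each of total weight at most one. It is therefore at
most $U$ and $1$-Lipschitz in the sup norm. So $1-A_t(y)_{ii}$ lies in $[0,\tau U]$ and
is $\tau$-Lipschitz. Given the $\tilde R_r$, Lemma~\ref{lem:contraction} thus applies
with $a_{ir}(y)=2\tau Uh_iz_{r,i}$. With
$D_r=\operatorname{diag}(\varepsilon_{1r},\dots,\varepsilon_{dr})$,
\[
\sum_{i,r}\varepsilon_{ir}a_{ir}(y)=2\tau U\sum_{r=s}^t\ip{\tilde R_rD_rh}{y_r}
\le2\tau U^2\sum_{r=s}^tN_r,\qquad N_r=\frac{\|\tilde R_rD_rh\|}{\sqrt{1+\rho}}.
\]
Property~\ref{p:inner} gives $\P(N_r>1)=O(p)$. Let $\mathcal C\supseteq\cG$ be the
event that all columns of $\tilde R_s,\dots,\tilde R_t$ have squared norm at most
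$1+\rho$. On $\mathcal C$ we have $N_r\le\|h\|_1\le\sqrt d$. Taking $\theta=2n\tau U^2$,
\[
\E\bigl[\mathbf 1_{\mathcal C}(Z-2n\tau U^2)_+\bigr]
\le2\tau U^2\sum_{r=s}^t\E\bigl[\mathbf 1_{\mathcal C}(N_r-1)_+\bigr]
=O(n\tau U^2p\sqrt d).
\]
By Markov's inequality, $\P(\mathcal C,\ Z>3n\tau U^2)=O(p\sqrt d)$. The same argument
applies to $-h$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rotate}}\label{app:rotate}

Write $\|X\|_{(k)}=(\E\|X\|^k)^{1/k}$. We use the Gaussian Poincar\'e inequality in the
form of Maurey and Pisier \citep{pisier}: for a standard Gaussian vector $\gamma$, a
locally Lipschitz real function $\varphi$ and $k\ge2$,
\begin{equation}\label{eq:poincare}
\|\varphi(\gamma)-\E\varphi(\gamma)\|_{(k)}\le O(\sqrt k)\,\|\nabla\varphi(\gamma)\|_{(k)} .
\end{equation}

\subsection{Taylor Remainders under Random Signs}

\begin{lemma}\label{lem:taylor}
Fix $\bar x$ and $k\ge2$, and let
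$\cR(x)=\cL(x)-\cL(\bar x)-\ip{\nabla\cL(\bar x)}{x-\bar x}$. Let $X=\sum_sD_sf_s$, where
the $D_s$ are independent sign matrices and the $f_s$ are fixed vectors with
$\sum_s\|f_s\|_\infty^2\le a^2$. Let $r\ge a\sqrt{\cI+k}$, and let $\zeta$ be a random
vector, possibly dependent on $X$, with $\|\zeta\|\le r$. Then
\[
\|\nabla\cR(\bar x+X+\zeta)\|_{(k)}=O(Lr),\qquad \|\cR(\bar x+X+\zeta)\|_{(k)}=O(Lr^2).
\]
\end{lemma}

\begin{proof}
By smoothness it suffices to treat $\zeta=0$. Define $V$ like $X$, independently, with
variables $\omega_{s,i}$ uniform on $[-1,1]$ in place of the signs. The integration by
parts formula $\E[\omega\varphi(\omega)]=\E[\frac{1-\omega^2}2\varphi'(\omega)]$ gives,
for every $x$ and $\theta\in[0,1]$,
\[
\Bigl|\frac{d}{d\theta}\E\cR(x+\theta V)\Bigr|
=\theta\Bigl|\E\sum_{i,s}f_{s,i}^2\frac{1-\omega_{s,i}^2}{2}\,\partial_{ii}\cL(x+\theta V)\Bigr|
\le a^2\cI L,
\]
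because $\sum_i|\partial_{ii}\cL|\le\sum_i|\lambda_i|$ at each point. So
$\Delta(x)=\E\cR(x+V)-\cR(x)$ is bounded by $a^2\cI L$ in absolute value. It is also
$2L$-smooth, so a gradient step lowers it by at least $\|\nabla\Delta\|^2/(4L)$. Hence
$\|\nabla\Delta\|=O(aL\sqrt{\cI})$ everywhere. Evaluating at $\bar x$ bounds the means of
$\cR(\bar x+V)$ and $\nabla\cR(\bar x+V)$.

The vector $V$ is an $O(a)$-Lipschitz image of a standard Gaussian vector, and we apply
\eqref{eq:poincare} three times. Applied with exponent $2$ to each $\partial_i\cR$,
together with $\|\nabla^2\cL\|_F^2\le\cI L^2$, it gives
$\E\|\nabla\cR(\bar x+V)\|=O(aL\sqrt\cI)$. Applied to the $L$-Lipschitz function
$\|\nabla\cR\|$, it gives $\|\nabla\cR(\bar x+V)\|_{(k)}=O(Lr)$. Applied to $\cR$, it
then gives $\|\cR(\bar x+V)\|_{(k)}=O(Lr^2)$.

The same bounds hold for $2V$, which has the law of $X+V$. Finally,
\[
\cR(\bar x+X)=\E[\cR(\bar x+X+V)\mid X]-\Delta(\bar x+X),
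\]
and likewise for gradients. Jensen's inequality finishes the proof.
\end{proof}

\subsection{The Second-Order Term}

Follow Section~\ref{sec:proof} with the $q_i$ omitted. Only $\cE_2$ needs a new bound,
and we may assume $\tau U\le1$. On $\cG$, every $u_s$ lies in the sign-invariant set
\[
\cK=\{z'+z'':\ \|z'\|\le\hG,\ \|z''\|_\infty\le\rho\hG\}.
\]
For any run of \eqref{eq:alg} with inputs in $\cK$,
\begin{equation}\label{eq:crude}
\|A_tu_s\|\le\sqrt d\,U,\qquad \|x_{t+1}-x_t\|\le\alpha\sqrt d\,U,\qquad
\|\nabla_s-\bar\nabla_t\|\le nL\alpha\sqrt d\,U .
\end{equation}
Set
\[
W=\lceil B\ell\rceil,\qquad k=4bW\ell+\cI/W,\qquad
\Gamma=(1+\rho\sqrt k)\hG\ge U,\qquad M=L\alpha^2W^2\Gamma^2 .
\]
Then $\beta_1^W\le1/d$ and $\sum_{n>W}nw_n=\beta_1^W(W+B)\le2W/d$. By \eqref{eq:crude},
the terms of $\cE_2$ with $t\ge T+W$ total $O(TM/W)$. Cover the remaining times by at
most $T/W+2$ consecutive blocks of length $W$. We show that on $\cG$ each block
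contributes $O(M)$, except with probability $e^{-\ell}$.

Fix a block $[t_0,t_0+W)$. Let $t_1=\max(1,t_0-2W)$ and $J=[t_1,t_0+W)\cap[1,T]$. For
$s\in J$ write $R_s=\tilde R_sD_s$ with independent sign matrices $D_s$. Condition on
these $\tilde R_s$ and on the rounds before $t_1$, whose inputs we may assume lie in
$\cK$. On $\cG$ we have $u_s=D_sz_s$ for $s\in J$, for some
\[
z\in\mathcal Z=\prod_{s\in J}\bigl(\cK\cap\operatorname{range}\tilde R_s^\top\bigr).
\]
For any $z\in\mathcal Z$, let $Q(z)$ be the contribution of the block to $\cE_2$ when
\eqref{eq:alg} is run with the inputs $D_sz_s$.

\medskip\noindent\textbf{A Net.}
Moving $z$ by at most $U/d$ in the sup norm moves each $A_tu_s$ by at most $2U/\sqrt d$
in Euclidean norm. It therefore moves each iterate up to time $t_0+W$ by at most
$6W\alpha U/\sqrt d$. By \eqref{eq:crude}, it moves $Q$ by $O(M)$. The set $\mathcal Z$
lies in a sup-norm ball of radius $U$ in a space of dimension at most $3bW$. So it
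contains a $(U/d)$-net of size at most $(3d)^{3bW}\le e^{k-\ell}$. By Markov's inequality
and a union bound, it suffices to prove $\|Q(z)\|_{(k)}=O(M)$ for each fixed $z$.

\medskip\noindent\textbf{Fixed Magnitudes.}
For fixed $z$ the preconditioners are deterministic. Thus, for $t_1\le t\le t_0+W$,
\[
x_t=\bar x_t-\sum_{s\in J,\ s<t}D_sP_{s,t}z_s,\qquad
\bar x_t=x_{t_1}-\alpha\sum_{j=t_1}^{t-1}\beta_1^{j-t_1+1}A_jm_{t_1-1},
\]
where $\bar x_t$ is deterministic and $P_{s,t}=\alpha\sum_{j=s}^{t-1}w_{j-s+1}A_j$ is
diagonal with entries in $[0,\alpha]$. Put $\bar x=\bar x_{t_0}$. If also $t\ge t_0-W$,
then $\|\bar x_t-\bar x\|\le\alpha B\beta_1^W\sqrt d\,U\le\alpha WU$; when $t_1=1$ the
difference is zero. Split each $z_s$ as in the definition of $\cK$, and put the
$z'_s$ terms and $\bar x_t-\bar x$ into $\zeta$. Lemma~\ref{lem:taylor} applies with
$a^2=3W\alpha^2\rho^2\hG^2$ and $r=4\alpha W\Gamma$, since $\cI+k\le2Wk$. For these $t$,
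\begin{equation}\label{eq:rem}
\|\nabla\cR(x_t)\|_{(k)}=O(L\alpha W\Gamma),\qquad \|\cR(x_t)\|_{(k)}=O(M).
\end{equation}
The quantity $Q$ involves only differences of gradients, so we may replace $\cL$ by
$\cR$ in it. Telescoping gives
\[
Q(z)=\cR(x_{t_0+W})-\cR(x_{t_0})
+\alpha\sum_{t=t_0}^{t_0+W-1}\ \sum_{s\le\min(t,T)}w_n\ip{\nabla\cR(x_s)}{A_tu_s}.
\]
If $n\le W$, then $s\in J$ and $D_s$ is independent of $x_s$. Cauchy--Schwarz for $z'_s$
and Khintchine's inequality for $z''_s$ give
$\|\ip{h}{A_tD_sz_s}\|_{(k)}\le\Gamma\|h\|$ for fixed $h$. By \eqref{eq:rem}, these terms
total $O(M)$ in $\|\cdot\|_{(k)}$. If $n>W$, then $\|x_s-\bar x\|=O(n\alpha\sqrt d\,U)$,
so these terms total $O(WL\alpha^2dU^2\sum_{n>W}nw_n)=O(M)$. Hence
$\|Q(z)\|_{(k)}=O(M)$.

\medskip\noindent\textbf{Summing the Blocks.}
On $\cG$, except with probability $(T+2)e^{-\ell}=O(\delta)$, we obtain
$\cE_2=O((T+W)L\alpha^2W\Gamma^2)$. Since $\rho^2b=\ell^3$ and $W\le2B\ell$, we have
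$W\Gamma^2=O(\hG^2(\rho^2\cI+B^2\ell^6))$. This proves Theorem~\ref{thm:rotate}. \qed

\section{Counterexamples to the Printed Statement}\label{app:examples}

Take $\kappa=\epsilon=K=C=b=G=L=\cI=1$, $\beta_1=\beta_2=0$ and $x_1=0$. Fix
$\delta,\delta_g,\nu$ and let $T\to\infty$. If $\eta\le1$, $d\le T^6$ and
$\cL(x_1)=O(1)$, then \eqref{eq:printed} implies
\begin{equation}\label{eq:false}
\frac1T\sum_{t=1}^T\|\nabla\cL(x_t)\|^2
\le(\log T)^{O(1)}\Bigl(\frac1{\eta T}+\eta+\frac{1+\sigma}{\sqrt T}\Bigr).
\end{equation}
In both examples the right side tends to zero, while the left side is bounded away
from zero with probability tending to one.

\medskip\noindent\textbf{Large Mini-Batch Noise.}
Let $d=1$, $R=\pm1$, $\cL(x)=\sqrt{1+x^2}$ and $\eta=T^{-1/4}$. Let the noise be
$\pm4/\eta$ with equal probabilities, so that $\sigma=O(T^{1/4})$. Then
$3\le\eta|u_t|\le5$, and every step has length at least $1/2$. Of any two consecutive
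iterates, one has $|x|\ge1/4$. This contradicts \eqref{eq:false}.

\medskip\noindent\textbf{A Skewed Sketch.}
Let $d=T^6$ and $\eta=T^{-1/2}$, and use exact gradients. Put $e=(1,\dots,1)/\sqrt d$
and $\cL(x)=\phi(\ip{e}{x})$, where $\phi\ge0$ is a fixed $C^2$ function with
$|\phi'|,|\phi''|\le1$ and $\phi'=1$ on $[0,\infty)$. Every Hessian is a multiple of
$ee^\top$.

Let $\zeta$ have independent coordinates, equal to $2$ with probability $1/5$ and to
$-1/2$ otherwise. They have mean zero and variance one. Let $R$ have the single row
$r=\zeta+(1-\ip{\zeta}{e})e$. Then $\E rr^\top=I$ and $\ip{r}{e}=1$. By Hoeffding's
inequality, $|\ip{r}{v}\ip{r}{h}|=O(\log(2/p))\|v\|\|h\|$ with probability $1-O(p)$. So
Properties \ref{p:mean} and \ref{p:inner} hold for large $d$.

As long as the iterates satisfy $\ip{e}{x_t}\ge0$, we have $u_t=r_t$ and
\[
\ip{e}{x_{t+1}-x_t}=\eta S_t,\qquad
S_t:=-\frac1{\sqrt d}\sum_{i=1}^d\frac{r_{t,i}}{1+\eta\max_{s\le t}|r_{s,i}|}.
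\]
Replacing each $r_s$ by $\zeta_s$ changes $S_t$ by at most
$3\max_{s\le t}|1-\ip{\zeta_s}{e}|$, which has mean $O(T)$. After the replacement the
summands are independent and bounded, so $S_t$ has variance $O(1)$. Its mean is then
$\sqrt d\,\mu_t$, where
\[
\mu_t=\frac25\Bigl(\frac45\Bigr)^{t-1}\Bigl(\frac1{1+\eta/2}-\frac1{1+2\eta}\Bigr)>0,
\]
because a coordinate contributes mean zero once it has taken the value $2$. Thus
$\E\sum_{t\le T}|S_t-\sqrt d\,\mu_t|=O(T^2)$, whereas $\sqrt d\,\mu_1=\Omega(T^{5/2})$.
With probability $1-O(T^{-1/2})$, all partial sums of the $S_t$ are positive. On this
event $\|\nabla\cL(x_t)\|=1$ for every $t\le T$, contradicting \eqref{eq:false}.

\end{document}
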